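\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\alg}{\textbf{Settle-UCB}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\title{Beyond the Worst Case: Web Link Selection with\\ Zero Violation and Instance-Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A web page has room for $L$ out of $K$ links. Its operator wants to maximize the revenue that follows clicks while keeping the total click-through rate above a threshold. Chen, Cai, Huang and Lui modeled this task as a constrained multiple-play bandit, and bounded both regret and constraint violation over $T$ rounds by $O(L\sqrt{KT\ln(KT/\delta)})$ with probability $1-\delta$. We design an algorithm, \alg{}, that has the smaller worst-case bound $O(\sqrt{KLT\ln(8K\ln T/\delta)})$ and, on every strictly feasible instance, has \emph{zero} violation with probability tending to one. When the optimal policy is unique, its regret divided by $\sqrt T$ converges to an explicit law. No algorithm can improve a quantile or the mean of this law without violating the constraint. For all but finitely many thresholds, the expected regret is at most $(C^*+o(1))\ln T$, and the constant $C^*$ is optimal for independent arms.
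\end{abstract}

\section{Introduction}

Shopping sites, news feeds and streaming services must repeatedly choose a few links to display from a large pool. A displayed link is judged twice: by whether users click it, and by what they spend afterwards. Revenue is the product of these two levels of feedback. An operator who has promised a minimum click-through rate (CTR) must therefore learn both levels while keeping that promise.

Chen et al.~\cite{chen} formulated this as a stochastic bandit in which $L$ of $K$ arms are selected per round. Their algorithm, Con-UCB, solves a linear program built from upper confidence bounds. Their main theorem states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\Reg(T),\ \Vio(T)=O\Big(L\sqrt{KT\ln\tfrac{KT}{\delta}}\Big).
\end{equation}
This allows the shortfall in clicks to grow with $T$ on every instance. We ask whether the shortfall can be removed, and exactly how much revenue it costs to remove it.

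There are two difficulties. First, missing clicks must be bought back at an unknown price in revenue. That price can be arbitrarily large, so repaying the shortfall endangers the worst-case guarantee. Second, at some thresholds an extra click costs more than a forgone click saves. There, both optimism and early corrections lose revenue of order $\sqrt T$.

Our algorithm, \alg{}, first discards links that a likelihood test shows to be useless. It then solves optimistic linear programs, and changes their threshold only when the shortfall or surplus is large relative to the remaining time. It caps the price it pays for clicks, and it rounds nearly integral solutions deterministically.

We make three contributions (Section~\ref{sec:analysis}).
(i)~On every feasible instance, we replace the bound in \eqref{eq:old} by $O(\omega\sqrt{KLT\ln(8K/\delta)})$, where $\omega\ge1$ is an input (Theorem~\ref{thm:worst}).
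(ii)~If $\omega\to\infty$, however slowly, the same algorithm has vanishing violation on every strictly feasible instance. We obtain its logarithmic expected regret when the Lagrange multiplier is unique, and the limit law of its regret when the optimal policy is unique, including at degenerate thresholds (Theorem~\ref{thm:inst}).
(iii)~We prove matching lower bounds (Theorem~\ref{thm:lower}). They also show that an unbounded factor $\omega$ is necessary for zero violation (Section~\ref{sec:examples}).

\section{Related work}

The optimistic linear program behind Con-UCB comes from Agrawal and Devanur~\cite{agrawal}, and was extended to semi-bandits with knapsacks in~\cite{semi}. A saving of $\sqrt L$ in \eqref{eq:old} is already implicit in the proof in~\cite{chen}. For $L=1$, Bernasconi et al.~\cite{bernasconi} obtain regret $O(\sqrt{KT\ln(K/\delta)})$ and violation $O(\sqrt{KT\ln(KT/\delta)})$ without strict feasibility. With strict feasibility, Liu et al.~\cite{liu} obtain $\tilde O(\sqrt T)$ regret and eventually satisfy the constraint in expectation.

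Logarithmic regret is known for bandits with knapsacks under non-degeneracy assumptions~\cite{flajolet,li,kumar}, without optimal constants. Optimal constants are known when the costs of the arms are given in advance~\cite{burnetas,luedtke}. Here the CTRs play the role of costs and must be learned. The change from logarithmic to $\sqrt T$ behavior at degenerate programs has been observed in budgeted bandits and revenue management~\cite{wu,bumpensanti}. Chzhen et al.~\cite{chzhen} sketch a lower bound that scales with the multiplier times $\sqrt T$.

The closest results are those of Kumar and Kleinberg~\cite{kumar} and Ben Yahmed~\cite{benyahmed}. The former never violate the constraint and have logarithmic regret, but need a known replenishing arm and a non-degenerate program. The latter combines logarithmic regret on non-degenerate instances with $\tilde O(\sqrt T)$ worst-case bounds, but the violation bound remains $\tilde O(\sqrt T)$. Both allow several constraints. For link selection, we obtain vanishing violation with no known safe arm, cover degenerate thresholds, and identify the optimal constants.

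Several of our tools are borrowed. Steering a budget by feedback is used in~\cite{flajolet,kumar}. The confidence radius is a variant of MOSS~\cite{audibert}. Exploring in the last slot only is due to Anantharam et al.~\cite{anantharam}, and the pattern of a pilot phase, a test and a fallback follows~\cite{lattimore}.

\section{Model}

We use the model of~\cite{chen}. The arms are $\cK=\{1,\dots,K\}$, and the horizon $T\ge3$ is known. In round $t$, arm $i$ has a first-level reward $a_i^t\in[0,1]$ and an independent second-level reward $b_i^t\in[0,1]$. Their laws $P_i^a,P_i^b$ and means $a_i,b_i$ are unknown. The compound reward $g_i^t=a_i^tb_i^t$ has mean $g_i=a_ib_i$. The reward vectors are i.i.d.\ over rounds. Different arms may be dependent unless we say otherwise.

A \emph{set} is an $L$-element subset of $\cK$, identified with its indicator vector. The convex hull of the sets is $\cX=\{x\in[0,1]^K:\sum_ix_i=L\}$, and $\cX_A$ is its part supported on $A\subseteq\cK$. We write $u(x)=\sum_iu_ix_i$. In round $t$ the algorithm selects a set $I_t$ and observes both rewards of its arms. Given a threshold $0<h<L$, let $x^*$ maximize $g(x)$ over $x\in\cX$ subject to $a(x)\ge h$. We assume this program is feasible and put $v=g(x^*)$. The \emph{deficit}, \emph{regret} and \emph{violation} are
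\[
Q_t=ht-\sum_{k\le t}a^k(I_k),\qquad
\Reg(T)=Tv-\sum_{t\le T}g^t(I_t),\qquad
\Vio(T)=[Q_T]_+ .
\]

\paragraph{The price of a click.}
Let $\LP(A,a',g',y)$ be the program $\max\{g'(x):x\in\cX_A,\ a'(x)\ge y\}$. Its \emph{dual function} is $\lambda\mapsto\max_{x\in\cX_A}\{g'(x)+\lambda(a'(x)-y)\}$ on $[0,\infty)$, and the minimizers are its \emph{multipliers}. By linear programming duality, the program is feasible exactly when this function is bounded below, and then its value is the minimum.

Let $D$ be the dual function of $\LP(\cK,a,g,h)$ and $\Lambda$ its interval of multipliers. Put $w_i(\lambda)=g_i+\lambda a_i$, and call a set \emph{$\lambda$-best} if it maximizes the sum of these weights. For $\lambda\in\Lambda$, the gap
\[
\Delta_\lambda(x)=v-g(x)+\lambda(h-a(x))
\]
is nonnegative on $\cX$. It vanishes exactly on mixtures of $\lambda$-best sets, and $x^*$ is such a mixture.

The instance is \emph{strictly feasible} if $a(S)>h$ for some set $S$. Then $\Lambda=[\lambda_-,\lambda_+]$ is bounded. We call a strictly feasible instance \emph{regular} if $\lambda_-=\lambda_+$, and \emph{critical} otherwise. In a critical instance, a set with zero gap at the midpoint of $\Lambda$ has zero gap at both ends, so $a(S)=h$ and $g(S)=v$. Such sets exist, and we call them \emph{exact}. In particular, for given reward laws only finitely many thresholds are critical.

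Define the martingales $Y_t^a=\sum_{k\le t}(a(I_k)-a^k(I_k))$ and $Y_t^g=\sum_{k\le t}(g(I_k)-g^k(I_k))$. For every algorithm and every $\lambda\in\Lambda$,
\begin{equation}\label{eq:identity}
\Reg(T)+\lambda Q_T=\sum_{t\le T}\Delta_\lambda(I_t)+Y_T^g+\lambda Y_T^a .
\end{equation}
On a strictly feasible instance, with $\psi(y)=\max\{\lambda_-y,\lambda_+y\}$, this gives
\begin{equation}\label{eq:floor}
\Reg(T)+\lambda_+\Vio(T)\ \ge\ \Gamma_T:=Y_T^g+\psi(Y_T^a).
\end{equation}

\paragraph{The limit law.}
Suppose also that $x^*$ is unique. It then lies on a vertex or an edge of $\cX$, so it is a mixture $\sum_Sp_SS$ of sets in exactly one way. Let $(G^a,G^g)$ be centered Gaussian with covariance $\sum_Sp_S\,\mathrm{Cov}(a^1(S),g^1(S))$, where $\mathrm{Cov}$ denotes the $2\times2$ covariance matrix. Define
\[
Z=G^g+\psi(G^a),\qquad \kappa_\delta=\inf\{u:\Pr(Z\le u)\ge1-\delta\}.
\]
Its mean is $\Ex Z=(\lambda_+-\lambda_-)\sqrt{\mathrm{Var}(G^a)/(2\pi)}$.

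\paragraph{The logarithmic constant.}
For a law $P$ on $[0,1]$, let $d(P,p)$ be the infimum of $\KL(P\|\tilde P)$ over laws $\tilde P$ on $[0,1]$ with mean at least $p$. Put
\[
J(P,P';\lambda,\nu)=\inf\{d(P,p)+d(P',q):\ p,q\in[0,1],\ p(q+\lambda)\ge\nu\}.
\]
On a regular instance with multiplier $\lambda$, write $w_i=w_i(\lambda)$ and let $\nu$ be the $L$th largest $w_i$. Define
\[
J_i=J(P_i^a,P_i^b;\lambda,\nu),\qquad C^*=\sum_{i:\,w_i<\nu}\frac{\nu-w_i}{J_i},
\]
with $1/\infty=0$. Pinsker's inequality shows that $J_i>0$ when $w_i<\nu$.

\section{Algorithm}

Algorithm~\ref{alg} takes a failure probability $\delta\in(0,1)$ and a number $\omega\ge1$. With $\ell=\ln T$, its parameters are
\begin{gather*}
\epsilon=\ell^{-1/8},\quad z=\sqrt\ell,\quad \theta=\sqrt{\omega/T},\quad
n_0=\lceil\ell^{3/4}\rceil,\quad n_1=\lceil\ell^2\rceil,\quad n^*=\lceil LT/K\rceil,\\
\gamma=\ln\frac{8K}\delta,\quad \delta_1=\frac{\delta}{4T\ell},\quad
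\beta=\ln\frac{K(n_1+1)^3}{\delta_1},\quad \eta=\sqrt{\frac{\ln(4KT/\delta_1)}{n_1}} .
\end{gather*}
Let $\bar a_{i,n},\bar g_{i,n}$ be the averages, and $P^a_{i,n},P^b_{i,n}$ the empirical laws, of the first $n$ samples of arm $i$. Write $\bar a_n,\bar g_n$ for the vectors of averages. If arm $i$ has $N\ge1$ samples before round $t$, let $m$ be the largest power of two not exceeding $\min\{N,n^*\}$, and set
\[
r_i^t=R(m):=\sqrt{\frac{\gamma+\ln(n^*/m)}m},\qquad
\hat a_i^t=\min\{1,\bar a_{i,m}+r_i^t\},\qquad
\hat g_i^t=\min\{1,\bar g_{i,m}+r_i^t\}.
\]
If $N=0$, all three equal $1$. Let $F_t(y)$ be the value of $\LP(A,\hat a^t,\hat g^t,y)$, or $-\infty$ if it is infeasible.

\begin{algorithm}[t]
\caption{\alg{}}\label{alg}
\textbf{Stage 1.} If $Kn_1>\sqrt T$, set $A=\cK$ and go to Stage 2.
\begin{enumerate}
\item While some arm has fewer than $n_0$ samples, select a set containing it. Let $\lambda_0$ be the smallest multiplier of $\LP(\cK,\bar a_{n_0},\bar g_{n_0},h)$, or $0$ if there is none. Sort the arms by decreasing $\check w_i=\bar g_{i,n_0}+\lambda_0\bar a_{i,n_0}$. Let $U$ be the first $L-1$ arms, $j$ the next one, and $A_0=\{i:\check w_i\ge\check w_j-\epsilon\}$. To \emph{probe} $i$ is to select $U\cup\{i\}$ if $i\notin U$, and $U\cup\{j\}$ otherwise.
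\item Probe each arm of $A_0$ until it has $n_1$ samples. Put $\lambda_1=[\lambda_0-\epsilon]_+$, $\lambda_2=\lambda_0+\epsilon$ and $\eta'=(1+\lambda_2)\eta$. Let $\nu_1$ be the $L$th largest value of $\bar g_{i,n_1}+\lambda_1\bar a_{i,n_1}-\eta'$ over $A_0$. Let $\tilde D$ be the dual function of $\LP(A_0,\bar a_{n_1},\bar g_{n_1},h)$. The \emph{check} passes if $\tilde D(\lambda)>\tilde D(\lambda_0)+2L\eta'$ for each nonnegative $\lambda\in\{\lambda_0-\epsilon,\lambda_0+\epsilon\}$.
\item Probe each $i\notin A_0$ until it has $n_1$ samples or is \emph{rejected}, meaning that $nJ(P^a_{i,n},P^b_{i,n};\lambda_2,\nu_1)\ge\beta$ for some available sample size $n\le n_1$.
\item If the check passed and all arms outside $A_0$ were rejected, set $A=A_0$. Otherwise set $A=\cK$ and probe every arm until it has $n_1$ samples.
\end{enumerate}
\textbf{Stage 2.} In each remaining round $t$:
\begin{enumerate}\setcounter{enumi}{4}
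\item Set
\[
s_t=\begin{cases}
+1&\text{if }Q_{t-1}+z>\frac\epsilon2(T-t+1)\text{ and }F_t(h+\epsilon)\ge F_t(h)-\epsilon\sqrt\omega>-\infty,\\
-1&\text{if }Q_{t-1}+z<-\frac\epsilon2(T-t+1),\\
0&\text{otherwise.}
\end{cases}
\]
\item Let $x_t$ be an optimal vertex of $\LP(A,\hat a^t,\hat g^t,h+\epsilon s_t)$, or any set in $A$ if it is infeasible. Write $x_t=(1-p)S+pS'$, where $0\le p\le\frac12$ and the sets $S,S'\subseteq A$ differ by at most one swap.
\item If $p\le\theta$, select $S$. Otherwise select $S'$ with probability $p$ and $S$ with probability $1-p$.
\end{enumerate}
\end{algorithm}

Each round of Stage 1 samples an arm that has fewer than $n_1$ samples. So this stage, if it is run, lasts at most $Kn_1\le\sqrt T$ rounds. The decomposition in step 6 exists because cutting $\cX_A$ by a half-space creates vertices only on its edges. Let $y_t$ be the conditional expectation of $I_t$ given the past. Step 7 ensures
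\begin{equation}\label{eq:round}
|u(y_t)-u(x_t)|\le\theta\max_{i\in A}u_i\qquad\text{for every vector }u\ge0 .
\end{equation}

\section{Theoretical Analysis}\label{sec:analysis}

We start with two known results. The first is the maximal Azuma--Hoeffding inequality.

\begin{lemma}[\cite{hoeffding}]\label{lem:azuma}
If a martingale $M_t$ starts at $0$ and has increments bounded by $c$ in absolute value, then $\Pr(\max_{t\le T}|M_t|\ge u)\le2e^{-u^2/(2Tc^2)}$.
\end{lemma}

\begin{lemma}[{\cite{honda}; see also \cite[Lemma 18]{switch}}]\label{lem:dual}
If $X$ has law $P$ on $[0,1]$ and $p\in[0,1]$, then
\[
d(P,p)=\sup\{\Ex\ln(1+u(p-X)):\ u\ge0,\ u(1-p)<1\}.
\]
\end{lemma}

The cited formula covers $0<p<1$. For $p=0$ both sides vanish. For $p=1$ both are $0$ if $X=1$ almost surely, and infinite otherwise. We need two consequences. The first uses a standard argument from universal portfolios~\cite{cover}.

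\begin{lemma}\label{lem:test}
Let $P_n,P_n'$ be the empirical marginals of $n$ i.i.d.\ samples from $P\otimes P'$, whose means are $\mu,\mu'$.
\begin{enumerate}
\item[(a)] $\Pr\big(nd(P_n,\mu)+nd(P'_n,\mu')\ge\beta\big)\le(n+1)^2e^{-\beta}$.
\item[(b)] If $0<c<J(P,P';\lambda,\nu)$, there is $\zeta>0$ such that $\Pr\big(J(P_n,P'_n;\lambda+\zeta,\nu-\zeta)<c\big)\le e^{-\zeta n}/\zeta$ for all $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By independence and Markov's inequality, it suffices to show $\Ex e^{nd(P_n,\mu)}\le n+1$. This is trivial if $\mu=1$. Otherwise let $V_k=(1-X_k)/(1-\mu)$, where the $X_k$ are the samples from $P$. Since $u^j(1-u)^{n-j}\le\binom nj^{-1}$, Lemma~\ref{lem:dual} gives
\[
e^{nd(P_n,\mu)}=\sup_{0\le u<1}\prod_{k\le n}(1-u+uV_k)\le\sum_{j=0}^n\binom nj^{-1}\sum_{|H|=j}\ \prod_{k\in H}V_k .
\]
The right side has mean $n+1$.

(b) For each point of the compact region $\{(p,q)\in[0,1]^2:p(q+\lambda)\ge\nu\}$, Lemma~\ref{lem:dual} and continuity give real numbers $p'<p$, $q'<q$ and $u,u'\ge0$ with $u(1-p')<1$, $u'(1-q')<1$ and
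\[
\Ex\big[\ln(1+u(p'-X))+\ln(1+u'(q'-X'))\big]>c .
\]
The bracket is bounded. Its sample average is a lower bound for $d(P_n,p'')+d(P_n',q'')$ whenever $p''>p'$ and $q''>q'$. Finitely many of these open quadrants cover the region. By compactness they also cover the region for $(\lambda+\zeta,\nu-\zeta)$ when $\zeta$ is small. Apply Hoeffding's inequality to the finitely many averages, and decrease $\zeta$ if necessary.
\end{proof}

\subsection{Worst-case bounds}

Let $B=\sqrt{KLT\gamma}$. In this subsection all implied constants are absolute.

\begin{lemma}\label{lem:worst}
Suppose $LT\ge K$. With probability at least $1-\delta$, we have $x^*\in\cX_A$, we have $\hat a^t\ge a$ and $\hat g^t\ge g$ throughout Stage 2, and every interval $\mathcal T$ of Stage 2 satisfies
\[
\sum_{t\in\mathcal T}\big(\hat a^t(x_t)-a^t(I_t)\big)\le O(\sqrt\omega B),\qquad
\sum_{t\in\mathcal T}\big(\hat g^t(x_t)-g^t(I_t)\big)\le O(\sqrt\omega B).
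\]
\end{lemma}
\noindent The proof is in Appendix~\ref{app:worst}.

\begin{theorem}\label{thm:worst}
For every feasible instance, $T\ge3$ and $\omega\ge1$, \alg{} satisfies, with probability at least $1-\delta$,
\[
\Reg(T)\le O\Big(\omega\sqrt{KLT\ln\tfrac{8K}\delta}\Big),\qquad
\Vio(T)\le O\Big(\sqrt{\omega KLT\ln\tfrac{8K}\delta}\Big).
\]
\end{theorem}
\begin{proof}
If $LT<K$, both quantities are at most $LT\le B$. Otherwise we work on the event of Lemma~\ref{lem:worst}. There $F_t(h-\epsilon)\ge F_t(h)\ge v$, so in Stage 2
\[
\hat a^t(x_t)\ge h+\epsilon s_t,\qquad \hat g^t(x_t)\ge v-\epsilon\sqrt\omega\,\mathbf 1\{s_t=1\}.
\]
Fix $t$. Let $t'\le t$ be the last round that is in Stage 1 or has $s_{t'}=-1$, and let $t'=0$ if there is none. If $s_{t'}=-1$ then $Q_{t'-1}<0$, so in all cases $Q_{t'}\le L\sqrt T\le B$. Applying Lemma~\ref{lem:worst} to $(t',t]$ gives $Q_t\le O(\sqrt\omega B)$ for all $t$. This bounds the violation.

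It also shows that $s_t=1$ requires $T-t+1\le O(\sqrt\omega B/\epsilon)$. Hence $\sum_t\epsilon\sqrt\omega\,\mathbf 1\{s_t=1\}=O(\omega B)$. Stage 1 and the second sum in Lemma~\ref{lem:worst} add $O(\sqrt\omega B)$ to the regret.
\end{proof}

The choice $\omega=\sqrt{1+(\ln\ln T)/\gamma}$ makes both bounds $O(\sqrt{KLT\ln(8K\ln T/\delta)})$. It also meets the conditions of the next subsection.

\subsection{Instance-wise bounds}

We now fix $\delta$ and a strictly feasible instance, and let $T\to\infty$ with
\begin{equation}\label{eq:omega}
\omega\to\infty,\qquad\omega\le\ln T .
\end{equation}
Implied constants may depend on the instance and on $\delta$.

\begin{lemma}\label{lem:inst}
Under \eqref{eq:omega}, \alg{} has the following properties.
\begin{enumerate}
\item[(a)] $\Pr(Q_T>0)\to0$, $\Ex[Q_T]_+\to0$, and $\lambda_-\Ex[-Q_T]_+=O(\sqrt{\ln T})$.
\item[(b)] On a regular instance, $\Ex\sum_t\Delta_\lambda(I_t)\le(C^*+o(1))\ln T$.
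\item[(c)] On a critical instance, $\Ex\Reg(T)\le\Ex\Gamma_T+o(\sqrt T)$.
\end{enumerate}
\end{lemma}
\noindent The proof is in Appendix~\ref{app:inst}. The next lemma says that all successful algorithms face the same noise.

\begin{lemma}\label{lem:clt}
Suppose $x^*$ is unique. For any algorithm, let $H_T=\{\Reg(T)\le T^{2/3},\ \Vio(T)\le T^{2/3}\}$. On a suitable probability space there are variables $Z_T$, converging in law to $Z$, such that $(\Gamma_T/\sqrt T-Z_T)\mathbf 1_{H_T}\to0$ in probability. If $\Pr(H_T)\to1$, then also $\Ex\Gamma_T/\sqrt T\to\Ex Z$.
\end{lemma}
\begin{proof}
Give each set $S$ its own independent i.i.d.\ sequence of reward vectors, and use the $n$th one at the $n$th selection of $S$. This leaves the law of the interaction unchanged. Then $(Y_T^a,Y_T^g)=\sum_SV_S(n_S)$, where $n_S$ counts the selections of $S$ and the $V_S$ are independent centered random walks in $\mathbb R^2$.

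With probability tending to one, $|Y_T^a|,|Y_T^g|\le T^{2/3}$. If $H_T$ also holds, then $\bar x=\sum_Sn_SS/T$ satisfies $g(\bar x)\ge v-2T^{-1/3}$ and $a(\bar x)\ge h-2T^{-1/3}$. Compactness and the uniqueness of $(p_S)$ then give $|n_S/T-p_S|\le\zeta_T$ for a deterministic $\zeta_T\to0$. By Lemma~\ref{lem:azuma}, the oscillation of $V_S$ over this range of indices is $o(\sqrt T)$ in probability. So we may replace $n_S$ by $\lfloor p_ST\rfloor$, and we define $Z_T$ as $\Gamma_T/\sqrt T$ after this replacement. The central limit theorem and the Lipschitz continuity of $\psi$ give the first claim. The second follows because $\Gamma_T/\sqrt T$ is bounded in $L^2$.
\end{proof}

\begin{theorem}\label{thm:inst}
Under \eqref{eq:omega}, \alg{} satisfies the following on every strictly feasible instance.
\begin{enumerate}
\item[(a)] $\Pr(\Vio(T)=0)\to1$, $\ \Ex\Vio(T)\to0$, and $\Ex|\Reg(T)-\Gamma_T|=o(\sqrt T)$.
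\item[(b)] If $x^*$ is unique, then $\Reg(T)/\sqrt T$ converges in law to $Z$, and $\Ex\Reg(T)/\sqrt T\to\Ex Z$. In particular, for every $u>\kappa_\delta$ and all large $T$, with probability at least $1-\delta$,
\[
\Reg(T)\le u\sqrt T\qquad\text{and}\qquad\Vio(T)=0 .
\]
\item[(c)] If the instance is regular, then $\Ex\Reg(T)\le(C^*+o(1))\ln T$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (c), take expectations in \eqref{eq:identity} and use Lemma~\ref{lem:inst}(a,b).

The first two claims of (a) are in Lemma~\ref{lem:inst}(a). By \eqref{eq:floor}, the variable $\Reg(T)+\lambda_+\Vio(T)-\Gamma_T$ is nonnegative. Its mean is $o(\sqrt T)$: use Lemma~\ref{lem:inst}(c) in the critical case, and part (c) with $\Ex\Gamma_T=0$ in the regular case. The third claim follows.

Part (a) implies $\Pr(H_T)\to1$, so Lemma~\ref{lem:clt} gives both limits in (b). Finally, $Z$ is a continuous function of a Gaussian vector, so its support is an interval. Hence $\Pr(Z<u)>1-\delta$ for $u>\kappa_\delta$.
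\end{proof}

\subsection{Lower bounds}

Call an algorithm \emph{consistent} if $[\Ex\Reg(T)]_++\Ex\Vio(T)=o(T^\alpha)$ for every $\alpha>0$ on every regular instance with independent arms. Theorem~\ref{thm:inst} shows that \alg{} is consistent. Parts (a) and (b) below need no such assumption, and hold even for algorithms that know the reward laws.

\begin{theorem}\label{thm:lower}
Fix a strictly feasible instance.
\begin{enumerate}
\item[(a)] If $x^*$ is unique, then for every algorithm, $u\in\mathbb R$ and $u'\ge0$,
\[
\limsup_{T\to\infty}\Pr\big(\Reg(T)\le u\sqrt T,\ \Vio(T)\le u'\sqrt T\big)\le\Pr(Z\le u+\lambda_+u').
\]
Thus the guarantee displayed in Theorem~\ref{thm:inst}(b) is impossible for $u<\kappa_\delta$.
\item[(b)] If $x^*$ is unique and $\Ex\Vio(T)=o(\sqrt T)$, then $\liminf\Ex\Reg(T)/\sqrt T\ge\Ex Z$.
\item[(c)] If the instance is regular and its arms are independent, every consistent algorithm satisfies
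\[
\liminf_{T\to\infty}\frac{\Ex\Reg(T)+\lambda\Ex\Vio(T)}{\ln T}\ge C^* .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For large $T$ the event implies $H_T$, and by \eqref{eq:floor} it implies $\Gamma_T/\sqrt T\le u+\lambda_+u'$. By Lemma~\ref{lem:clt}, the upper limit is at most $\Pr(Z\le u+\lambda_+u'+\zeta)$ for every $\zeta>0$. Let $\zeta\downarrow0$.

(b) It suffices to consider a subsequence on which $\Ex\Reg(T)\le O(\sqrt T)$. By \eqref{eq:floor}, the negative part of $\Reg(T)$ has mean $O(\sqrt T)$. So $\Ex|\Reg(T)|=O(\sqrt T)$ and $\Pr(H_T)\to1$. Take expectations in \eqref{eq:floor} and apply Lemma~\ref{lem:clt}.

Part (c) is proved in Appendix~\ref{app:lower}.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples have independent Bernoulli first-level rewards and deterministic second-level rewards.

\paragraph{A critical threshold.}
Let $L=1$, $a=(\frac14,\frac12,\frac34)$ and $b=(1,\frac25,0)$. Every $h<\frac34$ other than $\frac14$ and $\frac12$ is regular, so the expected regret is $O(\ln T)$. At $h=\frac12$ we have $\Lambda=[\frac15,\frac45]$ and $Z=\max\{0.3G,0.6G\}$ with $G$ standard normal. The optimal expected regret is then $(0.3/\sqrt{2\pi}+o(1))\sqrt T$. For large $T$, \alg{} has zero violation and regret at most $0.99\sqrt T$ with probability at least $0.95$. No algorithm can replace $0.99$ by $0.98$.

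\paragraph{The factor $\omega$ is necessary.}
Take any $L<K$ and $0<h<L$, and put $\mu=h/L$. Give the first $L-1$ arms the means $(a_i,b_i)=(\mu,1)$. Give the next two the means $(\mu-s,1)$ and $(\mu+s,0)$ for a small $s>0$, and give the rest $(0,0)$. The instance is regular with $\lambda=(\mu-s)/(2s)$, and the unique $x^*$ splits the last slot evenly between arms $L$ and $L+1$. So $Z$ is centered Gaussian with variance at least $\frac12\lambda^2(\mu+s)(1-\mu-s)$. For each fixed $u$, it follows that $\Pr(Z\le u)\to\frac12$ as $s\to0$.

Now let $\delta<\frac12$, and suppose an algorithm has $\Pr(\Vio(T)=0)\to1$ on all these instances. By Theorem~\ref{thm:lower}(a), there is no constant $u=u(K,L,h,\delta)$ for which it guarantees $\Reg(T)\le u\sqrt T$ with probability $1-\delta$ on all of them. Its worst-case bound must therefore exceed $\sqrt T$ by an unbounded factor. Theorems~\ref{thm:worst} and~\ref{thm:inst} show that any factor tending to infinity suffices.

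\section{Conclusion}

One algorithm improves the worst-case guarantee of Con-UCB and removes the violation on every strictly feasible instance. It attains the optimal regret quantiles when the optimal policy is unique, and the optimal logarithmic expected regret on regular instances with independent arms. Theorem~\ref{thm:worst} holds at every horizon. Theorem~\ref{thm:inst} is asymptotic, and the horizon it needs may be very large. We have not evaluated the algorithm empirically. The optimal quantiles for instances with several optimal policies remain open.

\appendix

\section{Proof of Lemma~\ref{lem:worst}}\label{app:worst}

Selections precede the rewards, so the successive samples of each arm are i.i.d. We extend them by fresh draws to an infinite sequence. Across arms we use only union bounds.

\paragraph{Stage 1 keeps all useful arms.}
Let $\cE$ be the event that, for all $i$,
\begin{align*}
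nd(P^a_{i,n},a_i)+nd(P^b_{i,n},b_i)&<\beta&&\text{for }1\le n\le n_1,\\
|\bar a_{i,n}-a_i|,\ |\bar g_{i,n}-g_i|&\le\eta&&\text{for }n_1/2\le n\le T.
\end{align*}
Lemma~\ref{lem:test}(a) and Hoeffding's inequality give $\Pr(\cE^c)\le2\delta_1$. Call $A$ \emph{safe} if it contains every $\lambda$-best set for every $\lambda\in\Lambda$. A safe $A$ supports $x^*$.

We claim that $A$ is safe on $\cE$. This is clear if $A=\cK$. Otherwise the check passed and every arm outside $A$ was rejected. On $\cE$, a rejected arm has $w_i(\lambda_2)=a_i(b_i+\lambda_2)<\nu_1$, while at least $L$ arms of $A$ have $w_i(\lambda_1)\ge\nu_1$. The weights are nondecreasing in $\lambda$. So for $\lambda\in[\lambda_1,\lambda_2]$, all $\lambda$-best sets lie in $A$, and $|\tilde D(\lambda)-D(\lambda)|\le L\eta'$. The check now gives $D(\lambda)>D(\lambda_0)$ for each nonnegative $\lambda\in\{\lambda_0\pm\epsilon\}$. Convexity yields $\Lambda\subseteq[\lambda_1,\lambda_2]$, which proves the claim.

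\paragraph{Confidence bounds.}
Let $W$ be the maximum of $[|\bar a_{i,m}-a_i|-R(m)]_+$ and $[|\bar g_{i,m}-g_i|-R(m)]_+$ over all arms and all powers of two $m\le n^*$. Then
\begin{equation}\label{eq:sandwich}
-W\le\hat a_i^t-a_i\le2r_i^t+W,\qquad -W\le\hat g_i^t-g_i\le2r_i^t+W .
\end{equation}
Hoeffding's inequality gives $\Pr(W>u)\le4Ke^{-2\gamma}\sum_m(m/n^*)^2e^{-2mu^2}$ for $u\ge0$. Setting $u=0$, and then integrating against $2u\,du$, we get
\begin{equation}\label{eq:W}
\Pr(W>0)\le\delta/4,\qquad \Ex W^2\le1/n^* .
\end{equation}
Since $\gamma\ge2$, we have $\gamma+\ln y\le2\gamma y^{1/4}$ for $y\ge1$. An arm with $N\ge1$ samples has $2m\ge\min\{N+1,n^*\}$. Therefore $r_i^t\le3\sqrt{\gamma/n^*}\max\{1,n^*/(N+1)\}^{5/8}$, and this also holds for $N=0$. Summing over the selections of each arm gives, for $p\in\{1,\frac32\}$,
\begin{equation}\label{eq:radii}
\sum_t\sum_{i\in I_t}(r_i^t)^p\le(9\gamma/n^*)^{p/2}(16Kn^*+LT)\le33LT(9\gamma/n^*)^{p/2}.
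\end{equation}
For $p=1$ this is $O(B)$.

\paragraph{Interval sums.}
When $W=0$, \eqref{eq:sandwich} gives $\hat a^t\ge a$ and $\hat g^t\ge g$. Together with \eqref{eq:round} it also gives
\[
\hat a^t(x_t)-a^t(I_t)\le\theta+2r^t(I_t)+\big[\hat a^t(y_t)-\hat a^t(I_t)+a(I_t)-a^t(I_t)\big].
\]
The bracket is a martingale difference bounded by $2L$. By Lemma~\ref{lem:azuma}, with probability at least $1-\delta/16$ all its partial sums have absolute value at most $2L\sqrt{2T\ln(32/\delta)}=O(B)$. Since $\theta T\le\sqrt\omega B$, every interval sum is at most $O(\sqrt\omega B)$. The argument for $g$ is identical. The total failure probability is at most $2\delta_1+\delta/4+\delta/8\le\delta$.\qed

\section{Proof of Lemma~\ref{lem:inst}}\label{app:inst}

Throughout, $T$ is large, and $c,C$ denote positive constants independent of $T$. Since $T\Pr(\cE^c)\to0$, a quantity bounded by $O(T)$ contributes $o(1)$ in expectation outside $\cE$.

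\subsection{Accurate rounds}

The function $D$ is a maximum of finitely many affine functions, and it increases strictly after $\lambda_+$. So some $\lambda_+$-best set $S_+$ has $a(S_+)>h$. Likewise, if $\lambda_->0$, some $\lambda_-$-best set $S_-$ has $a(S_-)<h$. For safe $A$, these sets show that the dual function $D_A$ of $\LP(A,a,g,h)$ satisfies
\begin{equation}\label{eq:sharp}
D_A=v\text{ on }\Lambda,\qquad D_A(\lambda)\ge v+c\,\mathrm{dist}(\lambda,\Lambda)\quad(\lambda\ge0).
\end{equation}
Changing $h$ and the entries of $a,g$ by at most $e$ changes $D_A(\lambda)$ by at most $(L+1)(1+\lambda)e$. Comparing with the value at $\lambda_+$, we obtain the following for small $e$:
\begin{equation}\label{eq:perturb}
\text{the perturbed program is feasible, and its multipliers are within $O(e)$ of $\Lambda$.}
\end{equation}

Every arm of $A$ enters Stage 2 with at least $n_1$ samples, and $n_1\le n^*\le T$. Thus $r_i^t\le\bar r:=\sqrt{2(\gamma+\ell)/n_1}$ on $A$. Call a round of Stage 2 \emph{accurate} if $A$ is safe and $\hat a^t,\hat g^t$ are within $\eta+\bar r$ of $a,g$ on $A$. Accuracy is determined before the round is played. On $\cE$ all rounds of Stage 2 are accurate. Note that $\eta+\bar r+\theta=O(\ell^{-1/2})=o(\epsilon)$.

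In an accurate round, \eqref{eq:perturb} applies with $e=\epsilon$ to the thresholds $h$ and $h\pm\epsilon$. We draw three conclusions.
\begin{enumerate}
\item[(A1)] \emph{The condition on $F_t$ in step 5 holds.} A multiplier $\lambda'$ for the threshold $h+\epsilon$ is at most $\lambda_++1\le\sqrt\omega$, and weak duality gives $F_t(h)\le F_t(h+\epsilon)+\lambda'\epsilon$.
\item[(A2)] \emph{If $s_t=1$, then $a(y_t)\ge h+\frac34\epsilon$. If $s_t=-1$ and $\lambda_->0$, then $a(y_t)\le h-\frac34\epsilon$.} Indeed $|a(y_t)-\hat a^t(x_t)|=o(\epsilon)$. In the second case the multiplier is positive, so the constraint is tight.
\item[(A3)] \emph{On a regular instance, $\Delta_\lambda(I_t)=0$.} By complementary slackness, $I_t$ maximizes $\hat g^t+\lambda'\hat a^t$ over sets in $A$, for some $\lambda'=\lambda+O(\epsilon)$. So $\Delta_\lambda(I_t)=O(\epsilon)$, and the gap takes only finitely many values on sets.
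\end{enumerate}

\subsection{The final deficit: part (a)}

Let $X_t=Q_t+z-\frac\epsilon2(T-t)$ and $\alpha=\epsilon/L^2$. We have $X_t<0$ for $t\le\sqrt T$, and hence throughout Stage 1. If round $t$ is accurate and $X_{t-1}>0$, then $s_t=1$ by (A1). By (A2), the increment $X_t-X_{t-1}=h-a^t(I_t)+\epsilon/2$ then has conditional mean at most $-\epsilon/4$. Its range has length $L$, so Hoeffding's lemma bounds the conditional mean of $e^{\alpha(X_t-X_{t-1})}$ by $e^{-\epsilon^2/(8L^2)}$. If instead $X_{t-1}\le0$, then $e^{\alpha X_t}\le e^2$.

Let $\phi_t$ be the expectation of $e^{\alpha X_t}$ times the indicator that all rounds of Stage 2 up to $t$ are accurate. We have shown
\[
\phi_0\le1,\qquad \phi_t\le e^{-\epsilon^2/(8L^2)}\phi_{t-1}+e^2 .
\]
Hence $\phi_T=O(\epsilon^{-2})$, and $\Ex[e^{\alpha Q_T}\mathbf 1_\cE]=O(\epsilon^{-2}e^{-\ell^{3/8}/L^2})$. The first two claims follow from $\mathbf 1\{y>0\}\le e^{\alpha y}$ and $[y]_+\le e^{\alpha y}/\alpha$.

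If $\lambda_->0$, the same argument applies to $X_t=-Q_t-z-\frac\epsilon2(T-t)$, using the second half of (A2). It gives $\Ex[-Q_T]_+\le z+O(\epsilon^{-3})=O(\sqrt\ell)$.

\subsection{Regular instances: part (b)}

By (A3), Stage 2 contributes $o(1)$ to the expected total gap. Step 1 contributes $O(n_0)=o(\ell)$. It remains to treat steps 2--4.

For each arm with $w_i<\nu$, fix $0<c_i<J_i$, take $\zeta_i$ from Lemma~\ref{lem:test}(b), and put $k_i=\lceil\beta/c_i\rceil$. As $\beta=(1+o(1))\ell$, we have $k_i\le n_1$. Let $\cE'$ be the event that
\begin{itemize}
\item $\cE$ holds;
\item all $\bar a_{i,n_0},\bar g_{i,n_0}$ are within $\ell^{-1/4}$ of their means;
\item $J(P^a_{i,k_i},P^b_{i,k_i};\lambda+\zeta_i,\nu-\zeta_i)\ge c_i$ whenever $w_i<\nu$.
\end{itemize}
It fails with probability at most $2\delta_1+4Ke^{-2\ell^{1/4}}+Ce^{-c\ell}=o(\ell^{-2})$. Stage 1 has $O(\ell^2)$ rounds, so this failure contributes $o(1)$.

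On $\cE'$, \eqref{eq:perturb} gives $\lambda_0=\lambda+O(\ell^{-1/4})$, and so $\check w_i=w_i+o(\epsilon)$. The ordering in step 1 therefore sorts the true weights correctly, and $A_0=\{i:w_i\ge\nu\}$, which is safe. Probing an arm of $A_0$ has gap zero. Probing $i\notin A_0$ has gap $\nu-w_i$.

We have $D_{A_0}(\lambda_0)=v+o(\epsilon)$, whereas \eqref{eq:sharp} gives $D_{A_0}\ge v+c\epsilon/2$ at the nonnegative points $\lambda_0\pm\epsilon$. Since $\eta'=o(\epsilon)$, the check passes. Moreover $\lambda_2\to\lambda$ and $\nu_1\to\nu$ uniformly on $\cE'$. So each $i\notin A_0$ is rejected after at most $k_i$ probes, and step 4 plays no round. The expected total gap is thus at most $\sum_{i:w_i<\nu}(\nu-w_i)k_i+o(\ell)$. Divide by $\ell$, let $T\to\infty$, and then let $c_i\uparrow J_i$.

\subsection{Critical instances: part (c)}

For rounds of Stage 2, put $u_t=r^t(y_t)+W$. Sums of $u_t$ range over these rounds only. We have
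\begin{equation}\label{eq:moments}
\Ex\Big(\sum_tu_t\Big)^2=O(T),\qquad \Ex\sum_tu_t^{3/2}=O(T^{1/4}).
\end{equation}
Both follow from \eqref{eq:W} and \eqref{eq:radii}. For the first, note that $\sum_t(r^t(y_t)-r^t(I_t))$ is a martingale with bounded increments. For the second, use Jensen's inequality to pass from $y_t$ to $I_t$. Let $M_t$ be the martingale that sums $a(y_k)-a^k(I_k)$ over the rounds $k\le t$ of Stage 2.

\paragraph{A single round.}
Consider an accurate round. Since $\lambda_+>0$, we have $a(x^*)=h$. There is $x'\in\cX_A$ with $a(x')\ge h+\epsilon s_t$ and $g(x')=v-\psi(\epsilon s_t)$: mix $x^*$ with $S_+$ if $s_t=1$, mix it with $S_-$ if $s_t=-1$ and $\lambda_->0$, and otherwise take $x^*$. Let $\lambda'\le\lambda_++1$ be a multiplier of the program solved in this round. Duality and \eqref{eq:sandwich} give
\[
\hat g^t(x_t)\ge\hat g^t(x')+\lambda'\big(\hat a^t(x')-h-\epsilon s_t\big)\ge g(x')-(1+\lambda')LW .
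\]
By \eqref{eq:round}, $r^t(x_t)\le r^t(y_t)+\theta\bar r$. Using \eqref{eq:sandwich} again, we get
\begin{equation}\label{eq:oneround}
h-a(x_t)\le-\epsilon s_t+C(u_t+\theta\bar r),\qquad
v-g(x_t)\le\psi(\epsilon s_t)+C(u_t+\theta\bar r).
\end{equation}

Suppose further that $s_t=0$. Let $\rho_t$ be the weight that $x_t$ puts on inexact sets in step 6, and $\pi_t$ the conditional probability of selecting one. Inexact sets have gap at least $c$ at the midpoint of $\Lambda$. As $\bar r\to0$, \eqref{eq:oneround} gives $\rho_t\le C_1u_t+\theta/2$ for a constant $C_1$. If $\rho_t\le\theta$, then $S$ is exact, because its weight is at least $\frac12$. In that case either $S'$ is exact or $p\le\theta$, so $\pi_t=0$. If $\rho_t>\theta$, then $C_1u_t>\theta/2$ and $\pi_t\le2\rho_t\le4C_1u_t$. In both cases,
\begin{equation}\label{eq:pi}
\pi_t\le C\min\{u_t,\ \theta^{-1/2}u_t^{3/2}\}.
\end{equation}

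\paragraph{Rounds up to $\tau=T-\lceil T^{4/5}\rceil$.}
On $\cE$, and before the first round with $s_t\ne0$, we have $|h-a(y_t)|\le L\pi_t\le Cu_t$. Until then,
\[
|Q_t|\le L\sqrt T+C\sum_ku_k+\max_k|M_k| .
\]
The right side has second moment $O(T)$, by \eqref{eq:moments} and Doob's inequality. A round $t\le\tau$ with $s_t\ne0$ requires $|Q_{t-1}|+z>\epsilon T^{4/5}/2$. So the probability that $\cE$ holds and such a round exists is $O(\epsilon^{-2}T^{-3/5})$.

Let $N$ count the rounds $t\le\tau$ in which $I_t$ is inexact. By \eqref{eq:moments} and \eqref{eq:pi},
\[
\Ex N\le Kn_1+o(1)+O(\epsilon^{-2}T^{2/5})+O(\theta^{-1/2}T^{1/4})=o(\sqrt T),
\]
because $\theta^{-1/2}T^{1/4}=\omega^{-1/4}\sqrt T$. These rounds therefore have expected regret $o(\sqrt T)$. Also $|Q_\tau-Y_\tau^a|\le LN$ and $\Ex|Y_T^a-Y_\tau^a|=O(T^{2/5})$, so
\begin{equation}\label{eq:Qtau}
\Ex|Q_\tau-Y_T^a|=o(\sqrt T).
\end{equation}

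\paragraph{Rounds after $\tau$.}
Put $\xi=C\sum_{t>\tau}(u_t+\theta)+2\max_{t\ge\tau}|M_t-M_\tau|$ with $C$ large. H\"older's inequality and \eqref{eq:moments} give $\Ex\sum_{t>\tau}u_t=O(T^{4/15}T^{1/6})=O(T^{13/30})$. The other terms have mean $O(T^{2/5})$, so $\Ex\xi=o(\sqrt T)$. Let $n_\pm$ count the rounds $t>\tau$ with $s_t=\pm1$. On $\cE$, \eqref{eq:round} and \eqref{eq:oneround} give
\begin{gather}
Q_{t'}-Q_t\le\xi-\epsilon\sum_{t<k\le t'}s_k\qquad(\tau\le t\le t'\le T),\label{eq:drift}\\
\sum_{t>\tau}\big(v-g(y_t)\big)\le\lambda_+\epsilon n_+-\lambda_-\epsilon n_-+\xi .\label{eq:late}
\end{gather}
Taking $(t,t')=(\tau,T)$ in \eqref{eq:drift} shows that $\epsilon n_-\ge[-Q_\tau]_+-[-Q_T]_+-\xi$.

To bound $n_+$, call a round after $\tau$ a \emph{raise} if $s_t=1$ and a \emph{cut} if $s_t=-1$. Suppose $n\ge1$ raises have no earlier cut, and let $t$ be the last of them. Then $-z<Q_{t-1}\le Q_\tau+\xi-\epsilon(n-1)$, so $\epsilon n\le[Q_\tau]_++z+\xi+1$. For any other raise $t$, let $t'<t$ be the latest cut. Then $Q_{t-1}\le Q_{t'-1}+\xi+\epsilon<-z+\xi+\epsilon$. Step 5 forces $\epsilon(T-t+1)<2(\xi+\epsilon)$, so there are at most $2(\xi+1)/\epsilon$ such raises. Altogether $\epsilon n_+\le[Q_\tau]_++z+3\xi+3$.

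The right side of \eqref{eq:late} is therefore at most $\psi(Q_\tau)+\lambda_-[-Q_T]_++C(z+\xi)$. By part (a) and \eqref{eq:Qtau}, this has mean $\Ex\psi(Y_T^a)+o(\sqrt T)=\Ex\Gamma_T+o(\sqrt T)$. Adding the first $\tau$ rounds proves (c).\qed

\section{Proof of Theorem~\ref{thm:lower}(c)}\label{app:lower}

We use the change-of-measure method of Lai and Robbins, in the form given in~\cite{gms}. Let $N_i$ be the number of selections of arm $i$. A $\lambda$-best set has weight $L\nu+\sum_i[w_i-\nu]_+$, so $\Delta_\lambda(S)\ge\sum_{i\in S}[\nu-w_i]_+$. By \eqref{eq:identity},
\begin{equation}\label{eq:counts}
\Ex\Reg(T)+\lambda\Ex\Vio(T)\ge\sum_{i:\,w_i<\nu}(\nu-w_i)\,\Ex N_i .
\end{equation}
Fix $i$ with $w_i<\nu$ and $J_i<\infty$, and fix $\zeta>0$. It suffices to prove $\liminf\Ex N_i/\ln T\ge1/(J_i+\zeta)$.

\paragraph{An alternative instance.}
Replace the two laws of arm $i$ by laws with means $p,q$ such that $p(q+\lambda)\ge\nu$ and the two divergences sum to less than $J_i+\zeta$. We may assume $p\ge a_i$ and $q\ge b_i$, by keeping an original law whenever its replacement has a smaller mean. The case $p=q=1$ cannot occur, since finite divergence would then force $w_i=1+\lambda\ge\nu$.

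Mixing a point mass of weight $s$ into a replacement law increases its divergence by at most $-\ln(1-s)$. Mix a small mass at $1$ into both laws, so that $p(q+\lambda)>\nu$. Primes denote the resulting instance, which is strictly feasible. We have $D'\ge D$ and $D'(\lambda)>D(\lambda)$. Since $\lambda$ is the only minimizer of $D$, it follows that $v'>v$. Hence some $x\in\cX$ has $a'(x)>h$ and $g'(x)>v$.

Next mix a small mass at $0$ into the first-level law. Choose it so that these two strict inequalities persist, the total divergence stays below $J_i+\zeta$, and $a'(S)\ne h$ for every set $S\ni i$. The final instance is regular. Otherwise it would have an exact set, which would avoid $i$ and so be feasible in the original instance with reward $v'>v$. Let $\lambda'$ be its multiplier.

\paragraph{Change of measure.}
Define
\[
\Phi=\sum_t\Delta'_{\lambda'}(I_t)+(\lambda+\lambda')[Q_T]_+-\lambda'Q_T\ \ge0 .
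\]
By \eqref{eq:identity} and consistency, $\Ex'\Phi=\Ex'\Reg(T)+(\lambda+\lambda')\Ex'\Vio(T)\le T^{o(1)}$. Let $Y'=\sum_t(a'(I_t)-a^t(I_t))$. Using $(\lambda+\lambda')[Q_T]_+\ge\lambda Q_T$ and then $\Delta_\lambda\ge0$, we obtain
\begin{align*}
\Phi&\ge\sum_t\big[v'-g'(I_t)+\lambda(h-a'(I_t))\big]+(\lambda-\lambda')Y'\\
&\ge T(v'-v)-(1+\lambda)N_i-|\lambda-\lambda'|\,|Y'| .
\end{align*}
For small $c>0$, the inequalities $N_i\le cT$ and $|Y'|\le cT$ thus imply $\Phi\ge T(v'-v)/2$. Markov's inequality and Lemma~\ref{lem:azuma} give $\Pr'(N_i\le cT)\le T^{-1+o(1)}$. In the original instance, \eqref{eq:counts} and consistency give $\Pr(N_i\le cT)\to1$.

The arms are independent, so by the chain rule the divergence between the laws of the two histories is at most $(J_i+\zeta)\Ex N_i$. The data-processing inequality yields
\[
(J_i+\zeta)\,\Ex N_i\ge\Pr(N_i\le cT)\ln\frac1{\Pr'(N_i\le cT)}-\ln2\ge(1-o(1))\ln T ,
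\]
as required.\qed

\end{document}
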